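\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Multi-Advisor Attractors: A Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent that acts on the summed action values of several \textit{egocentric} advisors. Such an agent may meet attractors: states where waiting looks better than every available action. Laroche, Fatemi, Romoff and van Seijen showed that attractors are absent when actions can be undone, rewards are non-negative, and the discount factor is at most $1/(|\mathcal{A}|-1)$. Their proof constructs a good action by comparing coalitions of advisors. We give a proof of a few lines that needs no construction: for each advisor separately, a uniformly random action is already as good as waiting. The same argument gives the sharp threshold for stochastic transitions. An example shows that the sign condition must be read on the advisors' rewards, as it is in the original proof, and not merely on their sum.
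\end{abstract}

\section{Introduction}
When friends stand at a crossroads and each wants to take a different street, they may end up going nowhere, since any step pleases one of them and sets back all the others. To show that they should move, one can count the supporters of each street and check that the largest party outweighs the rest. But if every friend would accept drawing a street by lot rather than waiting, there is nothing to count. This article applies that observation to Multi-Advisor Reinforcement Learning \citep[MAd-RL,][]{Laroche2017}. Section \ref{sec:survey} reviews the earlier work and Section \ref{sec:problem} sets up the model.

Our subject is the attractor theorem, Theorem 4 of \citet{Laroche2017}, which says how far the discount factor must be lowered to keep \textit{egocentric} advisors from stalling in a navigation task. We regard it as their main theorem, because their other four follow directly from the definitions and from standard single-agent results. Section \ref{sec:planning} proves it from the Bellman equation alone. The proof looks at one advisor at a time, and never compares two of them.

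Section \ref{sec:examples} tests the hypotheses on a small family of tasks. It confirms that the threshold cannot be raised. It also settles a point of interpretation: the printed theorem places its sign condition on the global reward, whereas its proof uses that condition for each advisor. The first reading is false, and the second is the one proved here.

\section{Related work}
\label{sec:survey}
\textbf{Subtasks aggregation} --
\citet{Russell2003} study an arbitrator that adds up local action values. They find that local $Q$-learning can be globally suboptimal, whereas local SARSA reaches an optimal policy. \citet{Juozapaitis2019} and \citet{Fatemi2022} prove convergence results for learners that bootstrap on the globally greedy action. \citet{vanSeijen2017} observe that evaluating the uniformly random policy commutes with the decomposition of the reward, and use this as a training target. We rely on the same linearity, but for a single step and only inside a proof: our advisors remain locally greedy.

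\textbf{Attractors} --
\citet{Laroche2017} introduce attractors and give what is, to our knowledge, the only previous proof of the threshold. They sort the advisors into coalitions by preferred action, attach a value to each coalition, and select the action of the heaviest one. They then split the aggregated value between supporters and opponents, bound each opponent's loss by undoing the action, regroup the opponents by coalition, and compare each group with the selected one. We keep their bound obtained by undoing an action, which is inequality \eqref{eq:undo} below, and drop all the other steps. Adding up an inequality that holds for each advisor is also how they treat their \textit{progressive} advisors, a class from which they exclude navigation tasks.

\textbf{Averaging arguments} --
Bounding a maximum from below by a mean is the basic step of the probabilistic method \citep{Alon2016}. Mean value properties have long served to exclude spurious extrema in path planning \citep{Connolly1990}; see \citet{Zhang2026} for a recent treatment on graphs. The polynomial $1+(m-1)\gamma^2$ that appears below is familiar from summing $\gamma^{\text{distance}}$ over the neighbours of a vertex in the $m$-regular tree \citep{Woess2000}.

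The ingredients are thus classical. The contribution is to notice that the uniform average already attains the exact threshold, so that no action has to be chosen.

\section{Multi-Advisor Reinforcement Learning}
\label{sec:problem}
\textbf{Markov Decision Process} --
The task has a state space $\mathcal{X}$, a finite set $\mathcal{A}$ of $m\geq 2$ actions, and a discount factor $\gamma\in[0,1]$. Taking action $a$ in state $x$ yields an expected reward $R(x,a)$ and a next state $x'$ drawn from $P(x,a)$. When transitions are deterministic, $P(x,a)$ denotes the next state itself.

\textbf{MAd-RL structure} --
The reward is shared among $n$ advisors as $R=\sum_j w_jR_j$, with weights $w_j\geq 0$. Advisor $j$ may observe only a local state $\phi_j(x)$. We view its functions as functions on $\mathcal{X}$, writing $R_j(x,a)$ for its expected reward and $Q_j(x,a)$ for its action value at $\phi_j(x)$. We also set $V_j(x)=\max_{a}Q_j(x,a)$.

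\textbf{Aggregating advisors' recommendations} --
The aggregator plays an action that maximises
\begin{equation*}
Q_\Sigma(x,a)=\sum_j w_jQ_j(x,a).
\end{equation*}

\section{Advisors' planning methods}
\label{sec:planning}
An \textit{egocentric} advisor plans as though it will choose all later actions, while an \textit{empathic} advisor leaves that choice to the aggregator. The attractor theorem concerns the former.

\subsection{\emph{Egocentric} planning}
All we use about \textit{egocentric} values is the equation that defines them in \citet{Laroche2017}.

\begin{assumption}
\label{ass:bellman}
The values of each advisor $j$ are finite and satisfy
\begin{equation*}
Q_j(x,a)=R_j(x,a)+\gamma\,\mathbb{E}\left[V_j(x')\right],\qquad x'\sim P(x,a).
\end{equation*}
\end{assumption}

Advisor $j$ would therefore value a turn spent waiting in $x$, without reward, at $\gamma V_j(x)$. An attractor is a state where the aggregator ranks waiting above every action.

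\begin{definition}[\citealp{Laroche2017}]
State $x$ is an attractor if
\begin{equation*}
\max_{a\in\mathcal{A}}Q_\Sigma(x,a)<\gamma\sum_j w_jV_j(x).
\end{equation*}
\end{definition}

\textbf{Navigation problem attractors} --
Take four actions, $\gamma=1/3$, and an advisor with $V_j(x)=9$, for which waiting is worth $3$. Its best action is worth $9$. Any other action wastes at most two turns, one to go and one to come back, and so is worth at least $1$. A random action is then worth at least $(9+1+1+1)/4=3$, wherever the advisor's goal lies. The general proof is this same computation.

\begin{theorem}[\citealp{Laroche2017}, Theorem 4]
\label{th:main}
Under Assumption \ref{ass:bellman}, a state $x$ of a deterministic task is not an attractor if:
\begin{itemize}
\item[(i)] every action $a$ has a cancelling action $a^{-1}_x$, that is, $P(P(x,a),a^{-1}_x)=x$;
\item[(ii)] the advisors' rewards are non-negative or, more generally, $R_j(x,a)+\gamma R_j(P(x,a),a^{-1}_x)\geq 0$ for all $j$ and $a$;
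\item[(iii)] $\gamma\leq 1/(m-1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an advisor $j$ and let $v=V_j(x)$. For any action $a$, with $y=P(x,a)$, undoing $a$ gives
\begin{equation}
\label{eq:undo}
Q_j(x,a)\;\geq\;R_j(x,a)+\gamma Q_j(y,a^{-1}_x)\;=\;R_j(x,a)+\gamma R_j(y,a^{-1}_x)+\gamma^2v\;\geq\;\gamma^2v.
\end{equation}
One of the $m$ actions has value exactly $v$. Hence $v\geq\gamma^2v$, which means $(1-\gamma)v\geq 0$, and
\begin{equation}
\label{eq:mean}
\sum_{a}Q_j(x,a)\;\geq\;v+(m-1)\gamma^2v\;=\;m\gamma v+\bigl(1-(m-1)\gamma\bigr)(1-\gamma)v\;\geq\;m\gamma v.
\end{equation}
Multiplying by $w_j/m$ and summing over $j$, we obtain
\begin{equation*}
\max_{a}Q_\Sigma(x,a)\;\geq\;\frac1m\sum_{a}Q_\Sigma(x,a)\;\geq\;\gamma\sum_jw_jV_j(x).\qedhere
\end{equation*}
\end{proof}

The proof covers any number of advisors, any local state spaces, and the endpoint $\gamma=1/(m-1)$. It also gives more than the theorem asks for. The action built in the original proof depends on the weights and on the values, and may be bad for some advisors. By \eqref{eq:mean}, one fixed lottery is as good as waiting for all of them.

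\textbf{Stochastic transitions} --
A footnote of \citet{Laroche2017} announces a stochastic extension, without a statement or a proof. Averaging gives one by replacing $\gamma^2$ with $p\gamma^2$, where $p$ bounds from below the chance of undoing an action. Theorem \ref{th:stochastic} is proved in Appendix \ref{sup:proofs}.

\begin{theorem}
\label{th:stochastic}
Let Assumption \ref{ass:bellman} hold, with $\mathcal{X}$ finite, $\gamma<1$, and all $R_j\geq 0$. Suppose that each action in $x$ can be followed by a second one, chosen according to the state reached, so that the two steps end in $x$ with probability at least $p$. If $1+(m-1)p\gamma^2\geq m\gamma$, then $x$ is not an attractor.
\end{theorem}

For $p=1$, the condition is again $\gamma\leq 1/(m-1)$. For $p=0$, it is $\gamma\leq 1/m$, and nothing needs to be reversible.

\subsection{\emph{Empathic} planning}
For completeness, we record the companion result that \textit{empathic} advisors with access to the full state reach an optimal policy. Assumption \ref{ass:bellman} is replaced by the backup
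\begin{equation*}
Q^{t+1}_j(x,a)=R_j(x,a)+\gamma\,\mathbb{E}\left[Q^t_j(x',f^t(x'))\right],
\end{equation*}
where $f^t$ is a greedy policy for $Q^t_\Sigma=\sum_jw_jQ^t_j$, common to all advisors.

\begin{theorem}[after \citealp{Laroche2017}, Theorem 5]
\label{th:empathic}
If $\mathcal{X}$ is finite and $\gamma<1$, then $Q^t_\Sigma$ converges to the optimal action value function $Q^*$ of the global task, and $f^t$ is optimal for all large $t$.
\end{theorem}

The original argument is a single substitution, and we claim no simplification of it. Appendix \ref{sup:proofs} applies that substitution to the iterates.

\section{Examples}
\label{sec:examples}
Let $0<\gamma<1$, $c\geq 0$ and $p\in[0,1]$. The \textit{star} task has a centre $x$, leaves $y_1,\dots,y_m$, and $m$ advisors of weight $1$. In $x$, action $a_i$ leads to $y_i$ and pays nothing. In $y_i$, every action pays $r_{ii}=1$ to advisor $i$ and $r_{ij}=-c$ to each advisor $j\neq i$. It then leads back to $x$ with probability $p$, and otherwise to an absorbing state without rewards. Two applications of Assumption \ref{ass:bellman} give
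\begin{equation}
\label{eq:star}
Q_j(x,a_i)=\gamma r_{ij}+p\gamma^2V_j(x).
\end{equation}
The maximum is attained at $i=j$, so that every advisor has $V_j(x)=v:=\gamma/(1-p\gamma^2)>0$.

\textbf{The threshold is sharp} --
For $c=0$, equation \eqref{eq:star} gives $Q_\Sigma(x,a_i)=(1+(m-1)p\gamma^2)v$ for all $i$. The centre is thus an attractor exactly when $1+(m-1)p\gamma^2<m\gamma$, and the condition of Theorem \ref{th:stochastic} cannot be weakened. For $p=1$, attractors appear as soon as $\gamma>1/(m-1)$, as \citet{Laroche2017} observed for four actions.

\textbf{The sign condition is local} --
As printed, the original theorem asks for $R(x,a)\geq 0$, with no advisor index. Take $p=1$ and $c=1/(m-1)$. The task is deterministic, every action in $x$ can be cancelled, the global reward vanishes everywhere, and all the local rewards vanish in $x$. Nevertheless, for all $i$,
\begin{equation*}
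Q_\Sigma(x,a_i)=m\gamma^2v<m\gamma v,
\end{equation*}
so the centre is an attractor for every $\gamma\in(0,1)$. It is therefore not enough to constrain the global reward, nor the local rewards of the outward step alone. The original proof uses \eqref{eq:undo} for individual advisors, discarding their rewards on both steps. Condition (ii) states what this requires.

\textbf{The weights must be non-negative} --
Both proofs multiply inequalities by $w_j$, and the convention $w_j\geq 0$ cannot be dropped either. Take $p=1$ and $c=0$, and add an advisor of weight $-1$ that is paid $1$ in every leaf and nothing in $x$. All local rewards are non-negative and the global reward is zero. The new advisor values every action in $x$ at $v$, so that $Q_\Sigma(x,a_i)=(m-1)\gamma^2v<(m-1)\gamma v$. The centre is again an attractor.

\section{Conclusion and discussion}
The attractor theorem reduces to a fact about a single advisor. Compared with waiting, its best action gains $(1-\gamma)V_j(x)$, and each of the other $m-1$ actions loses at most $\gamma$ times as much. The gain covers the losses when $(m-1)\gamma\leq 1$, and linearity carries this over to the aggregator.

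Like the original theorem, the result says only that waiting is not strictly preferred to every action. It does not make the \textit{egocentric} policy optimal. Section \ref{sec:examples} adds a caution: when the advisors' rewards have mixed signs, an attractor may persist however small the positive discount factor is.

\begin{thebibliography}{9}

\bibitem[Alon and Spencer(2016)]{Alon2016}
N.~Alon and J.~H. Spencer.
\newblock \emph{The Probabilistic Method}.
\newblock Wiley, 4th edition, 2016.

\bibitem[Connolly et~al.(1990)]{Connolly1990}
C.~I. Connolly, J.~B. Burns, and R.~Weiss.
\newblock Path planning using Laplace's equation.
\newblock In \emph{IEEE International Conference on Robotics and Automation}, 1990.

\bibitem[Fatemi and Tavakoli(2022)]{Fatemi2022}
M.~Fatemi and A.~Tavakoli.
\newblock Orchestrated value mapping for reinforcement learning.
\newblock In \emph{International Conference on Learning Representations}, 2022. arXiv:2203.07171.

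\bibitem[Juozapaitis et~al.(2019)]{Juozapaitis2019}
Z.~Juozapaitis, A.~Koul, A.~Fern, M.~Erwig, and F.~Doshi-Velez.
\newblock Explainable reinforcement learning via reward decomposition.
\newblock In \emph{IJCAI Workshop on Explainable Artificial Intelligence}, 2019.

\bibitem[Laroche et~al.(2017)]{Laroche2017}
R.~Laroche, M.~Fatemi, J.~Romoff, and H.~van Seijen.
\newblock Multi-advisor reinforcement learning.
\newblock arXiv:1704.00756, 2017.

\bibitem[Russell and Zimdars(2003)]{Russell2003}
S.~Russell and A.~L. Zimdars.
\newblock Q-decomposition for reinforcement learning agents.
\newblock In \emph{International Conference on Machine Learning}, 2003.

\bibitem[van Seijen et~al.(2017)]{vanSeijen2017}
H.~van Seijen, M.~Fatemi, J.~Romoff, R.~Laroche, T.~Barnes, and J.~Tsang.
\newblock Hybrid reward architecture for reinforcement learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1706.04208.

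\bibitem[Woess(2000)]{Woess2000}
W.~Woess.
\newblock \emph{Random Walks on Infinite Graphs and Groups}.
\newblock Cambridge University Press, 2000.

\bibitem[Zhang(2026)]{Zhang2026}
S.~Zhang.
\newblock Planner-admissible graph-PDE value extensions for sparse goal-conditioned planning.
\newblock arXiv:2605.19185, 2026.

\end{thebibliography}

\appendix
\section{Theorems and their proofs}
\label{sup:proofs}
Theorem \ref{th:main} is proved in full in Section \ref{sec:planning} and uses nothing from this appendix.

\setcounter{theorem}{1}
\begin{theorem}
Let Assumption \ref{ass:bellman} hold, with $\mathcal{X}$ finite, $\gamma<1$, and all $R_j\geq 0$. Suppose that each action in $x$ can be followed by a second one, chosen according to the state reached, so that the two steps end in $x$ with probability at least $p$. If $1+(m-1)p\gamma^2\geq m\gamma$, then $x$ is not an attractor.
\end{theorem}

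\begin{proof}
Fix an advisor $j$. As its rewards are non-negative, $\min V_j\geq\gamma\min V_j$, and so $V_j\geq 0$. Let $x'$ be the state reached by an action $a$, let $b$ be the second action, and let $x''$ be the state that follows. Then
\begin{equation*}
Q_j(x,a)\;\geq\;\gamma\,\mathbb{E}\left[Q_j(x',b)\right]\;\geq\;\gamma^2\,\mathbb{E}\left[V_j(x'')\right]\;\geq\;p\gamma^2V_j(x).
\end{equation*}
One action has value $V_j(x)$, so $\sum_aQ_j(x,a)\geq(1+(m-1)p\gamma^2)V_j(x)\geq m\gamma V_j(x)$. Multiplying by $w_j/m$ and summing over $j$ shows that the mean of $Q_\Sigma(x,\cdot)$, and hence its maximum, is at least $\gamma\sum_jw_jV_j(x)$.
\end{proof}

\begin{theorem}[after \citealp{Laroche2017}, Theorem 5]
If $\mathcal{X}$ is finite and $\gamma<1$, then $Q^t_\Sigma$ converges to the optimal action value function $Q^*$ of the global task, and $f^t$ is optimal for all large $t$.
\end{theorem}

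\begin{proof}
Since $f^t$ is greedy for $Q^t_\Sigma$, the weighted sum of the backups is
\begin{equation*}
Q^{t+1}_\Sigma(x,a)=R(x,a)+\gamma\,\mathbb{E}\Bigl[\max_{a'}Q^t_\Sigma(x',a')\Bigr].
\end{equation*}
Subtracting the Bellman optimality equation for $Q^*$ gives $\|Q^{t+1}_\Sigma-Q^*\|_\infty\leq\gamma\|Q^t_\Sigma-Q^*\|_\infty$. The error therefore tends to zero. It eventually falls below half of each of the finitely many positive gaps $\max_{a'}Q^*(x,a')-Q^*(x,a)$. From then on, $f^t$ is greedy for $Q^*$, and hence optimal.
\end{proof}

\end{document}
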